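# The worst-case learning exponent of kernel logistic regression with Markov sampling and bounded log-odds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the excess misclassification error of regularized kernel logistic regression trained on a stationary uniformly ergodic Markov chain. Assume that the log-odds function is bounded and has approximation exponent $\beta\in(0,1]$, that the kernel has complexity index $s\in(0,2)$, and that the noise exponent is $q\ge0$. We prove that the best worst-case learning exponent attainable with a deterministic regularization parameter is
$$\min\left\{\frac{2\beta(1+q)}{(2+q)(2\beta+s)-\beta qs},\ \frac{2\beta(1+q)}{(2+q)(\beta+s)}\right\}.$$
If $q(s-1)<2$, the classifier is minimax optimal in both the sample size and the mixing time, with no logarithmic loss. Otherwise our upper and lower bounds for it differ by a logarithmic factor, and for $q(s-1)>2$ it is polynomially slower than the minimax rate. No density, embedding or reversibility assumption is used.

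**Keywords:** logistic regression model; uniformly ergodic Markov chain; generalization ability; noise condition; minimax rate

## 1. Introduction

Logistic regression is trained with a convex loss, but as a classifier it is judged by its misclassification error. The usual analysis bounds the excess convex risk and then applies a comparison inequality [1, 2]. For uniformly ergodic Markov chain (ueMC) samples, Qian, Xiao and Hu [3] followed this route, building on Xu et al. [4]. For a bounded target with approximation exponent $\beta$ and a kernel with complexity index $s$, their main theorem states a learning exponent arbitrarily close to $2\beta/((1+\beta)(1+s))$. Their proof uses a linear comparison inequality that fails for the logistic loss. The valid inequality has the power $(1+q)/(2+q)$, where $q\geq 0$ is the noise exponent [1].

Much is known about the convex risk. Steinwart, Hush and Scovel [5] obtained the optimal order $m^{-2\beta/(2\beta+s)}$ for least squares with $m$ independent samples, under an embedding condition. Marteau-Ferey et al. [6] proved fast rates for the logistic loss when the minimizer lies in the kernel space. Schölpple, Liu and Steinwart [7] treated general regularized methods, and Lei, Shi and Yuan [8] studied logistic classification with Gaussian kernels. Dependent samples were considered by Steinwart and Christmann [9], Guo and Shi [10] and Kachaiev et al. [11]. However, even a convex risk of order $m^{-2\beta/(2\beta+s)}$ gives, by comparison, only the classification exponent
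$$\theta_0=\frac{2\beta(1+q)}{(2+q)(2\beta+s)}.$$
For $q=0$, Lai et al. [12] proved rates of this form for spectral algorithms with independent samples and an embedding condition. For $q>0$, Audibert and Tsybakov [13] obtained the larger exponent $(1+q)/(2+q+s)$ in a setting corresponding to $\beta=1$. They used independent samples and minimized the 0–1 loss over an exponentially large net, and they expected practical plug-in methods to reach the same rate.

In this paper we determine how far the estimator of [3] can go. Put
$$\theta_1=\frac{2\beta(1+q)}{(2+q)(2\beta+s)-\beta qs},\qquad \theta_2=\frac{2\beta(1+q)}{(2+q)(\beta+s)}. \tag{1.1}$$
For bounded log-odds and stationary ueMC samples, we prove that it attains the exponent $\min\{\theta_1,\theta_2\}$ for all $0<\beta\le1$, $0<s<2$ and $q\ge0$. This is strictly larger than $\theta_0$ whenever $q>0$. We also prove that no deterministic choice of the regularization parameter has a better worst-case exponent. The minimax exponent is $\theta_1$, by an adaptation of [13], so logistic regression attains it exactly when $q(s-1)\le2$. The proof subtracts an explicit linear noise term from the estimator and treats this term pointwise. The remainder is no larger than the regularization error, which we show by combining decoupling with the golfing scheme of Gross [14].

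Section 2 fixes the setting. Section 3 proves the upper bound. Section 4 proves the lower bounds and compares the rates, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Logistic regression model

Let $\mathcal X$ be a compact metric space and $\varphi$ a distribution on $\mathcal Z=\mathcal X\times\{0,1\}$, with marginal $\mu$ and $\eta(x)=\Pr(Y=1\mid X=x)$. Put $\psi(a)=\ln(1+e^a)$ and $\sigma=\psi'$. The logistic loss at $z=(x,y)$ is $\ell(f,z)=\psi(f(x))-yf(x)$. The generalization error $\mathcal E(f)=\int\ell(f,z)\,d\varphi$ is minimized by the log-odds
$$f_\varphi=\ln\frac{\eta}{1-\eta}.$$
(In [3] the symbol $f_\varphi$ is introduced for the regression function, but it is used as the minimizer of $\mathcal E$. We take the latter meaning.)

Let $K$ be a continuous positive semidefinite kernel on $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|)$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|$, so that $\|f\|_\infty\le\kappa\|f\|$. Given samples $Z_i=(X_i,Y_i)$, $i\in[m]=\{1,\dots,m\}$, let $P_mu=m^{-1}\sum_iu(Z_i)$ and
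$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\{P_m\ell(f,\cdot)+\lambda\|f\|^2\}. \tag{2.1}$$
Let $\operatorname{sgn}f=1_{\{f\ge0\}}$, and let $f_c=\operatorname{sgn}f_\varphi$ be the Bayes rule. The excess misclassification error is
$$\Delta(f)=\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int\tanh(|f_\varphi|/2)\,1_{\{\operatorname{sgn}f\ne f_c\}}\,d\mu. \tag{2.2}$$

### 2.2. Uniformly ergodic Markov chains

**Definition 1.** *A ueMC sample is a stationary Markov chain $(Z_i)_{i\le m}$ with marginal $\varphi$ and finite mixing time*
$$\tau=\min\Big\{k\ge1:\ \sup_z\|P^k(\cdot\mid z)-\varphi\|_{TV}\le1/4\Big\}.$$
*Its effective size is $n=m/\tau$. We assume $n\ge3$.*

Finiteness of $\tau$ is equivalent to uniform ergodicity, and the distance above is at most $2^{-j}$ for $k\ge j\tau$. The labels need not be conditionally independent given the inputs.

**Proposition 1.** *(i) (Paulin [15]) There are absolute constants $c,C>0$ such that, for bounded $u$ with $\int u\,d\varphi=0$, every interval $I\subset[m]$ and every $y>0$,*
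$$\Pr\Big\{\Big|\frac1m\sum_{i\in I}u(Z_i)\Big|\ge y\Big\}\le2\exp\Big(\frac{-cny^2}{\int u^2d\varphi+y\|u\|_\infty}\Big),\qquad \mathbb E(P_mu)^2\le\frac Cn\int u^2d\varphi. \tag{2.3}$$
*(ii) (cf. Yu [16]) If $k$ successive blocks of indices are at distance at least $j\tau$ from one another, their joint law is within $(k-1)2^{-j}$ in total variation of the product of their laws.*

Part (i) consists of Paulin's Bernstein and variance inequalities for nonreversible chains, with his lower bound $1/(2\tau)$ for the pseudo spectral gap. Part (ii) follows by induction from the Markov property.

Integrating (2.3) gives, for $p\ge1$,
$$\Big(\mathbb E\Big|\frac1m\sum_{i\in I}u(Z_i)\Big|^p\Big)^{1/p}\le C_p\Big(\frac{\|u\|_{L^2(\varphi)}}{\sqrt n}+\frac{\|u\|_\infty}n\Big). \tag{2.4}$$
For a Borel set $F\subset\mathcal X$, taking $y=(\mu(F)+a)/2$ in (2.3) gives $\Pr\{\mu(F)-2P_m1_F>a\}\le2e^{-cna/6}$ for $a>0$. Hence, for an absolute $c'>0$,
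$$\mathbb E\,\Xi(F)\le C,\qquad\text{where }\ \Xi(F)=\exp\{c'n(\mu(F)-2P_m1_F)\}. \tag{2.5}$$

## 3. Bounds of generalization ability

### 3.1. Assumptions and error decomposition

**Definition 2.** *Let $\mathcal N(u)$ be the covering number of the unit ball of $\mathcal H_K$ at radius $u$ in the uniform norm. The kernel has complexity index $s\in(0,2)$ if $\ln\mathcal N(u)\le C_su^{-s}$ for all $u>0$. By convention, $s=2$ means that no capacity condition is imposed.*

**Definition 3.** *Let $f_\lambda$ minimize $\mathcal E(f)+\lambda\|f\|^2$ over $\mathcal H_K$, and let $R_\lambda=\mathcal E(f_\lambda)-\mathcal E(f_\varphi)+\lambda\|f_\lambda\|^2$. The approximation exponent is $\beta\in(0,1]$ if $R_\lambda\le C_\beta\lambda^\beta$ for all $\lambda>0$.*

**Definition 4.** *The noise exponent is $q\in[0,\infty)$ if $\mu\{|f_\varphi|\le u\}\le C_qu^q$ for all $u>0$.*

Throughout, we assume these three conditions and $|f_\varphi|\le B$. Every distribution has noise exponent $0$, and $q=0$ is the setting of [3]. The positive constants $c,C$ depend only on $\kappa,B,s,C_s,\beta,C_\beta,q,C_q$. In particular, they do not depend on the chain.

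Let $H(v)=\min\{v^2,|v|\}$. Then $H(v+v')\le4H(v)+4H(v')$, and
$$cH(v)\le\psi(a+v)-\psi(a)-\sigma(a)v\le H(v)\qquad(|a|\le B+1,\ v\in\mathbb R). \tag{3.1}$$
The lower bound follows from Taylor's formula for $|v|\le1$ and from convexity for $|v|>1$. The upper bound uses $0<\sigma<1$ and $\sigma'\le1/4$. In particular, $\int H(f_\lambda-f_\varphi)\,d\mu\le CR_\lambda$.

**Proposition 2.** *If $f=f_\lambda+G+h$ with $G,h$ measurable, then for every $t>0$,*
$$\Delta(f)\le Ct^{1+q}+\frac Ct\Big(R_\lambda+\int\min\{h^2,1\}\,d\mu\Big)+\int_{|f_\varphi|>t}|f_\varphi|\,1_{\{|G|\ge|f_\varphi|/3\}}\,d\mu. \tag{3.2}$$

*Proof.* The set $\{|f_\varphi|\le t\}$ contributes at most $C_qt^{1+q}$ to (2.2). At a misclassified point, one of $|f_\lambda-f_\varphi|$, $|h|$, $|G|$ is at least $|f_\varphi|/3$. For the first two, use
$$|f_\varphi|1_{\{|v|\ge|f_\varphi|/3\}}\le t^{-1}\min\{9v^2,B^2\}\quad\text{on }\{|f_\varphi|>t\}.\qquad\square$$

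### 3.2. Main tools

For the rest of Section 3, take
$$\lambda=\begin{cases}n^{-\vartheta},&q(s-1)<2,\\ (\ln n/n)^{2/(\beta+s)},&q(s-1)\ge2,\end{cases}\qquad \vartheta=\frac{2(2+q)}{(2+q)(2\beta+s)-\beta qs}, \tag{3.3}$$
and put
$$\varepsilon=\lambda^\beta,\qquad t=\varepsilon^{1/(2+q)},\qquad d=\lambda^{-s/2}/n.$$
In the first case $d=t^{2+q-qs/2}$, and in the second $d=t^{1+q/2}/\ln n$. In both cases,
$$d\le t^{2+q-qs/2}=t^s\varepsilon^{1-s/2},\qquad \frac1n=d\lambda^{s/2}\le\varepsilon,\qquad n^{-C}\le\lambda\le\varepsilon\le t\le n^{-c}. \tag{3.4}$$
Thus any positive power of $t$ absorbs any power of $\ln n$. We assume $n\ge n_0$ for a sufficiently large constant $n_0$.

Fix an integer $r\ge2(2+q)(1+1/\beta)/s$, so that $t^{sr/2}\le\lambda\varepsilon$. Let $l=\tau\lceil C_*\ln n\rceil$. We shall apply Proposition 1(ii) with gap $l$ to at most $n+1$ blocks, and to variables bounded by a power of $n$ that does not depend on $C_*$. We fix $C_*$ so large that each such application changes an expectation by at most $\lambda\varepsilon$.

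Write $\xi(z)=y-\eta(x)$ and $w=\eta(1-\eta)$. Then $\mathbb E(\xi\mid X)=0$ and $\mathbb E(\xi^2\mid X)=w\ge w_0:=\sigma'(B)$. For Borel sets $F$ define
$$T_F=\int_Fw(x)\,K_x\otimes K_x\,d\mu(x).$$

We need four lemmas. The first discards a small set on which leverage is high. Related leverage reductions for matrices appear in Cohen et al. [17].

**Lemma 1.** *There is a closed set $A\subset\mathcal X$ with the following properties. Put $M=T_A+2\lambda I$, $\bar M=T_{\mathcal X}+2\lambda I$ and*
$$e(x)^2=\begin{cases}n^{-1}\langle K_x,M^{-1}K_x\rangle,&x\in A,\\ n^{-1}\langle K_x,\bar M^{-1}K_x\rangle,&x\notin A.\end{cases}$$

*(a) $\mu(A^c)\le\varepsilon$, and $ne^2\le\Lambda$ on $A$, where $\Lambda=Cnt^s$.*

*(b) $\int_Fe^2d\mu\le Cd\,\mu(F)^{s/2}$ for every $F$. In particular, $\int_{A^c}e^2d\mu\le C\varepsilon$.*

*(c) $(\ln n)^2\int_Ae^4d\mu\le C\varepsilon$.*

*Proof.* Let $\Phi(F)=\ln\det(I+T_F/(2\lambda))$. We first show that
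$$\operatorname{tr}\big(T_F(T_F+2\lambda I)^{-1}\big)\le\Phi(F)\le C_0\,nd\,\mu(F)^{s/2}. \tag{3.5}$$
The left inequality is $a/(1+a)\le\ln(1+a)$. For $s=2$, the right one follows from $\operatorname{tr}T_F\le\kappa^2\mu(F)$.

For $s<2$, let $\varsigma_j>0$ be the $j$th largest eigenvalue of $T_F$. Viewed in $L^2(w1_F\mu)$, the unit ball of $\mathcal H_K$ contains a $j$-dimensional ball of radius $\sqrt{\varsigma_j}$. Comparing volumes gives $2^j\le\mathcal N\big(\frac12\sqrt{\varsigma_j/\mu(F)}\big)$, so $\varsigma_j\le C\mu(F)j^{-2/s}$. Now (3.5) follows from
$$\sum_j\ln(1+aj^{-2/s})\le a^{s/2}\int_0^\infty\ln(1+u^{-2/s})\,du.$$

(a) Set $\Lambda=2C_0nt^s/w_0$, $A_0=\mathcal X$ and
$$A_{k+1}=\{x\in A_k:\langle K_x,(T_{A_k}+2\lambda I)^{-1}K_x\rangle\le\Lambda\},\qquad A=\bigcap_kA_k.$$
Since $T_{A_k}\to T_A$ in norm, $ne^2\le\Lambda$ on $A$. Let $F_k=A_k\setminus A$. As $T_{F_k}\le T_{A_k}$,
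$$w_0\Lambda\,\mu(A_k\setminus A_{k+1})\le\operatorname{tr}\big((T_{F_k}+2\lambda I)^{-1}(T_{F_k}-T_{F_{k+1}})\big)\le\Phi(F_k)-\Phi(F_{k+1}),$$
where the last step is the concavity of $\ln\det$. Summing and using (3.4) and (3.5), we get $2\mu(A^c)\le\varepsilon^{1-s/2}\mu(A^c)^{s/2}$. Hence $\mu(A^c)\le\varepsilon$.

(b) Apply (3.5) to $F\cap A$ and to $F\setminus A$, using $w\ge w_0$, $M\ge T_{F\cap A}+2\lambda I$ and $\bar M\ge T_{F\setminus A}+2\lambda I$.

(c) Apply (b) to $F=\{e^2>u\}$. For $s=2$ this gives $e^2\le Cd$ almost everywhere. For $s<2$ it gives $\mu\{e^2>u\}\le(Cd/u)^p$, where $p=2/(2-s)$, and (3.4) gives $d^p\le t^{sp}\varepsilon$. We integrate $2u\,\mu\{e^2>u\}$ over $0<u\le Ct^s$.

If $s\le1$, the result is at most $C\varepsilon t^{2s}\ln n$. If $s>1$, it is at most $Cd^2$. Finally, $d^2=\varepsilon t^{2-q(s-1)}$ in the first case of (3.3), and $d^2=\varepsilon/(\ln n)^2$ in the second. □

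Define the linear noise term $G$ and two companions by
$$G=\bar M^{-1}P_m[1_A\xi K_x],\qquad G^\circ=M^{-1}P_m[1_A\xi K_x],\qquad G'=G^\circ-G. \tag{3.6}$$
For $\alpha\in\mathbb R^m$ let
$$\Gamma(\alpha)=\frac1m\sum_j\big(\alpha_j^2+\lambda^{-1}|\alpha_j|^r\big).$$
When $\Gamma$ is applied to a function, we use its values at $X_1,\dots,X_m$.

**Lemma 2.** *For all $x$ and $p\ge1$ we have $\mathbb E|G(x)|^p\le C_pe(x)^p$. Moreover,*
$$\mathbb E\big[P_m(1_{A^c}G^2)+\Gamma(1_AG^2)+\Gamma(1_AG')+\lambda\|G'\|^2\big]\le C\varepsilon.$$

*Proof.* Let $0\le Q\le M^{-1}$, so that $QT_AQ\le QMQ\le Q$. Put $V=QP_m[1_A\xi K_x]$ and $\omega(x)^2=\langle K_x,QK_x\rangle/n$. Then $V(x)=P_mu_x$, where
$$u_x(z')=1_A(x')\xi(z')\langle K_x,QK_{x'}\rangle.$$
This function is centered, $\int u_x^2d\varphi\le n\omega(x)^2$, and $|u_x|\le Cnt^{s/2}\omega(x)$ by Cauchy–Schwarz. So (2.4) gives $\mathbb E|V(x)|^p\le C_p\omega(x)^p$.

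To evaluate $V$ at $X_j$, split the sum into $i\le j-l$, $|i-j|<l$ and $i\ge j+l$. The middle part is at most $Ct^{s/2}(\ln n)\omega(X_j)\le C\omega(X_j)$ in absolute value. Each outer part is bounded by $\kappa^2/\lambda$ and can be decoupled from $Z_j$ by Proposition 1(ii), after which (2.4) applies. Thus, for $1\le p\le2r$ and every $F$,
$$\mathbb E\big[1_F(X_j)|V(X_j)|^p\big]\le C\int_F\omega^pd\mu+C\lambda\varepsilon. \tag{3.7}$$

For $Q=\bar M^{-1}$ we have $V=G$ and $\omega\le e$. The claims about $G$ follow from (3.7), Lemma 1 and the bound $e^r\le Ct^{sr/2}\le C\lambda\varepsilon$ on $A$.

For $Q=M^{-1}-\bar M^{-1}$ we have $V=G'$, and $\omega\le e$ on $A$. This controls the $r$th moment. Applying the variance bound in (2.3) to each coordinate of $G'$, we also get
$$\int_A\omega^2d\mu+\lambda\mathbb E\|G'\|^2\le\frac Cn\operatorname{tr}(MQ)=\frac Cn\operatorname{tr}(T_{A^c}\bar M^{-1})\le C\int_{A^c}e^2d\mu\le C\varepsilon.$$
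Together with (3.7) for $p=2$, this proves the lemma. □

The logistic loss grows only linearly, so a Hilbert norm bound on the covariance error is not enough for our purpose. The next lemma represents this error by small coefficients at the sample points. Let $\hat T_A=P_m[1_Aw\,K_x\otimes K_x]$.

**Lemma 3.** *There are random $\alpha\in\mathbb R^m$ and $b\in\mathcal H_K$ such that*
$$(T_A-\hat T_A)G^\circ=\frac1m\sum_j\alpha_j1_A(X_j)K_{X_j}+\lambda b,\qquad\mathbb E\big[\Gamma(\alpha)+\lambda\|b\|^2\big]\le C\varepsilon.$$

*Proof.* Put $k_x=1_A(x)M^{-1/2}K_x$, $k_j=k_{X_j}$, $\xi_j=\xi(Z_j)$ and $S_j=w(X_j)k_j\otimes k_j$. Then
$$\|k_x\|^2\le\Lambda,\qquad S:=\mathbb ES_j=I-2\lambda M^{-1}\le I.$$
The vector to be represented is $M^{1/2}m^{-2}\sum_{i,j}\xi_i(S-S_j)k_i$.

Let $L=4l$ and $N=m/L\asymp n/\ln n$. For $n\ge n_0$ we have $N\ge4r$ and $\Lambda/N\le t^{s/2}$. By the choice of $r$ and Lemma 1(c),
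$$(\Lambda/N)^r\le\lambda\varepsilon,\qquad N^{-2}\int\|k_x\|^4d\mu\le C\varepsilon. \tag{3.8}$$

*Step 1: close pairs.* Let $c_i=m/\#\{j\in[m]:|i-j|\ge L\}$, so that $1\le c_i\le1+4/N$. Then
$$\frac1{m^2}\sum_{i,j}\xi_i(S-S_j)k_i=U+\frac1m\sum_j\alpha'_jk_j,$$
where
$$U=\frac1{m^2}\sum_{|i-j|\ge L}c_i\xi_i(S-S_j)k_i,\qquad \alpha_j'=\frac{w(X_j)}m\sum_i\big(c_i1_{\{|i-j|\ge L\}}-1\big)\xi_i\langle k_j,k_i\rangle.$$
We have $\sum_i|c_i1_{\{|i-j|\ge L\}}-1|\le6L$. Hence $|\alpha_j'|\le6\Lambda/N$. The Minkowski and Cauchy–Schwarz inequalities give $\mathbb E(\alpha_j')^2\le36N^{-2}\int\|k_x\|^4d\mu$. By (3.8), $\mathbb E\Gamma(\alpha')\le C\varepsilon$.

*Step 2: separated batches.* We decouple by random selection, a standard device (see [18]). Independently of the sample and of each other, give each integer the mark 0 with probability $1/(2L)$, the mark 1 with probability $1/(2L)$, and no mark otherwise. For $a=0,1$, let $J_a$ consist of those $i\in[m]$ with mark $a$ whose $L-1$ predecessors are unmarked. With $\pi=(2L)^{-1}(1-1/L)^{L-1}\ge1/(6L)$,
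$$\Pr\{i\in J_0,\ j\in J_1\}=\pi^21_{\{|i-j|\ge L\}}. \tag{3.9}$$
The set $J_0\cup J_1$ is $L$-separated, so it has at most $N+1$ elements.

Next choose a uniformly random residue class modulo $l$ in $[m]$, and delete its points at distance less than $l$ from $J_0\cup J_1$. At least $4N-1-2(N+1)\ge N$ points remain. From them select, by a fixed rule, disjoint sets $J_2,\dots,J_r$ of size $\lfloor N/r\rfloor$. The union of all the $J_a$ is $l$-separated, and
$$\Pr\{j\in J_2\cup\dots\cup J_r\}\le1/l\qquad(j\in[m]). \tag{3.10}$$
Write $\mathbb E_J$ for the average over these choices, with the sample fixed.

*Step 3: successive corrections.* As in the golfing scheme [14], each new batch corrects the error left by the previous one. Define
$$\rho_0=\frac1{\pi m}\sum_{i\in J_0}c_i\xi_ik_i,\qquad\rho_1=\frac1{\pi m}\sum_{j\in J_1}(S-S_j)\rho_0,\qquad\rho_a=\frac1{|J_a|}\sum_{j\in J_a}(S-S_j)\rho_{a-1}$$
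for $2\le a\le r$. By (3.9), $U=\mathbb E_J\rho_1$. For $a\ge2$,
$$\rho_{a-1}-\rho_a=\frac1{|J_a|}\sum_{j\in J_a}S_j\rho_{a-1}+2\lambda M^{-1}\rho_{a-1}.$$
Summing over $a$ gives $U=m^{-1}\sum_j\alpha''_jk_j+2\lambda M^{-1}v+\mathbb E_J\rho_r$, where
$$v=\mathbb E_J\sum_{a=1}^{r-1}\rho_a,\qquad\alpha_j''=w(X_j)\,\mathbb E_J\sum_{a=2}^r\frac{m1_{\{j\in J_a\}}}{|J_a|}\langle k_j,\rho_{a-1}\rangle.$$
So the required identity holds with
$$\alpha=\alpha'+\alpha'',\qquad b=2M^{-1/2}v+\lambda^{-1}M^{1/2}\mathbb E_J\rho_r.$$
By (3.10), the weights in $\alpha''_j$ have total mass at most $2rm/(Nl)=8r$. Jensen's inequality therefore gives, for $p\in\{2,r\}$,
$$\frac1m\sum_j|\alpha_j''|^p\le C\,\mathbb E_J\sum_{a=2}^r\frac1{|J_a|}\sum_{j\in J_a}|\langle k_j,\rho_{a-1}\rangle|^p,\qquad \lambda\|b\|^2\le C\,\mathbb E_J\Big[\sum_{a=1}^{r-1}\|\rho_a\|^2+\frac{\|\rho_r\|^2}\lambda\Big]. \tag{3.11}$$

*Step 4: moments.* Fix the batches. Since $\|\rho_a\|\le Cn^{r+1}$, Proposition 1(ii) lets us treat the selected observations as independent. The cost is $\lambda\varepsilon$ for each moment in (3.11).

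Conditionally on the earlier batches, each $\rho_a$ then has the form
$$\rho=\sum_{j\in J}\gamma_j\big(u(Z_j)k_j-\mathbb E[u(Z)k_X]\big),\qquad|J|\le2N,\quad|\gamma_j|\le C/N.$$
Here $u=\xi$ for $a=0$, and $u(z)=-w(x)\langle k_x,\rho_{a-1}\rangle$ for $a\ge1$. By independence, $\mathbb E\|\rho\|^2\le CN^{-1}\mathbb E[u^2\|k_X\|^2]$ and $\mathbb E\langle k_x,\rho_0\rangle^2\le C\|k_x\|^2/N$. Consequently,
$$\mathbb E\|\rho_1\|^2\le CN^{-2}\int\|k_x\|^4d\mu,\qquad\mathbb E\|\rho_a\|^2\le C\frac\Lambda N\,\mathbb E\|\rho_{a-1}\|^2\quad(a\ge2).$$
By (3.8), $\mathbb E\|\rho_a\|^2\le C\varepsilon$ for $a\ge1$, and $\mathbb E\|\rho_r\|^2\le C(\Lambda/N)^{r+1}\le C\lambda\varepsilon$. Also $\int\langle k_x,\rho_a\rangle^2d\mu\le\|\rho_a\|^2/w_0$.

For the $r$th moments we use Rosenthal's inequality [19]: independent centered variables $\zeta_j$ satisfy $\mathbb E|\sum\zeta_j|^r\le C_r[(\sum\mathbb E\zeta_j^2)^{r/2}+\sum\mathbb E|\zeta_j|^r]$. Since $\mathbb E\langle k_x,k_X\rangle^2\le\Lambda/w_0$ and $|\langle k_x,k_X\rangle|\le\Lambda$, it gives, together with Hölder's inequality,
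$$\mathbb E|\langle k_x,\rho\rangle|^r\le C\big(N^{-r/2}\Lambda^{r/2-1}+N^{1-r}\Lambda^{r-2}\big)\,\mathbb E\big[\langle k_x,k_X\rangle^2|u|^r\big].$$
Integrating in $x$ yields $\mathbb E\int|\langle k_x,\rho\rangle|^rd\mu\le C(\Lambda/N)^{r/2}\mathbb E|u|^r$. By induction,
$$\mathbb E\int|\langle k_x,\rho_a\rangle|^rd\mu\le C(\Lambda/N)^{r(a+1)/2}\le C\lambda\varepsilon\qquad(a\ge1).$$
For $j\in J_a$, the point $X_j$ is independent of $\rho_{a-1}$. Substituting these bounds in (3.11) completes the proof. □

The last lemma passes from the sample to $\mu$. For $s=2$ it uses the Gaussian perturbation argument for margin bounds of Langford and Shawe-Taylor [20].

**Lemma 4.** *There is a random variable $W\ge0$ with $\mathbb EW\le C$ such that, for all $h\in\mathcal H_K$,*
$$\int\min\{h^2,1\}\,d\mu\le8P_m\min\{h^2,1\}+C\lambda\|h\|^2+C\varepsilon(1+W).$$

*Proof.* We first show that, for all $h$,
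$$\mu\{|h|>1\}\le2P_m1_{\{|h|>1/2\}}+\frac Cn\big(\|h\|^s\ln n+1+W\big). \tag{3.12}$$
Write $F_g=\{|g|>3/4\}$.

Suppose $s<2$. For $k\ge0$ take a uniform $1/4$-net $\mathcal G_k$ of the ball of radius $2^{k/s}$, with $\ln|\mathcal G_k|\le C2^k$. Put
$$W=\sum_{k\ge0}\frac{2^{-k-1}}{|\mathcal G_k|}\sum_{g\in\mathcal G_k}\Xi(F_g).$$
By (2.5), $\mathbb EW\le C$. Also $\ln\Xi(F_g)\le W+C2^k$ for $g\in\mathcal G_k$. Given $h$, take the least $k$ with $2^k\ge\|h\|^s$, and $g\in\mathcal G_k$ within $1/4$ of $h$. Then $\{|h|>1\}\subset F_g\subset\{|h|>1/2\}$, which gives (3.12).

Suppose $s=2$. Let $(v_k)$ be an orthonormal basis of $\mathcal H_K$, and let $g(x)=\sum_k\gamma_kv_k(x)$, with independent $\gamma_k\sim N(0,\varrho^2)$ and $\varrho^{-2}=32\kappa^2\ln(2n)$. For each $x$ the series converges almost surely, and $\Pr\{|g(x)|>1/4\}\le1/n$. Put $W=\mathbb E_\gamma\Xi(F_g)$. Shifting $\gamma$ by the coordinates of $h$ costs relative entropy $\|h\|^2/(2\varrho^2)$. The variational inequality for relative entropy therefore gives
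$$c'n\,\mathbb E_\gamma\big[\mu(F_{h+g})-2P_m1_{F_{h+g}}\big]\le\|h\|^2/(2\varrho^2)+\ln W.$$
The expectation on the left is at least $\mu\{|h|>1\}-2P_m1_{\{|h|>1/2\}}-3/n$. This gives (3.12).

Now apply (3.12) to $h/u$ and integrate against $2u\,du$ over $[n^{-1/2},1]$. We obtain
$$\int\min\{h^2,1\}\,d\mu\le8P_m\min\{h^2,1\}+\frac Cn\big(\|h\|^s(\ln n)^2+1+W\big).$$
By (3.4), $1/n\le\varepsilon$ and $\|h\|^s/n=d(\lambda\|h\|^2)^{s/2}\le t^s(\varepsilon+\lambda\|h\|^2)$. The lemma follows. □

### 3.3. Main results

**Theorem 1.** *Assume $|f_\varphi|\le B$ and the conditions of Definitions 2–4. Consider a stationary ueMC sample with $n\ge n_0$, and let $\lambda$ and $G$ be given by (3.3) and (3.6). Then $h=f_{z,\lambda}-f_\lambda-G$ satisfies*
$$\mathbb E\Big[\int\min\{h^2,1\}\,d\mu+\lambda\|h\|^2\Big]\le C\lambda^\beta.$$

*Proof.* Put $f_0=f_\lambda+G$ and $u=f_\lambda-f_\varphi$. At every point $z$,
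$$\ell(f_0+h,z)-\ell(f_0,z)\ge(wG-\xi)h+cH(h)-CH(u)-CG^2|h|. \tag{3.13}$$
To see this when $|G|\le1$, apply (3.1) at $a=f_\varphi+G$ to the increments $u+h$ and $u$. Then use $|\sigma(a)-\eta-wG|\le G^2$ and $H(h)\le4H(u+h)+4H(u)$. When $|G|>1$, the left side is at least $-|h|$, and the right side is at most $-|h|$ for large $C$.

We use (3.13) on $A$. On $A^c$ we use $\ell\ge0$, which gives
$$\ell(f_0+h,z)-\ell(f_0,z)\ge-(\ln2+B+|u|+|G|)\ge-C(1+H(u)+G^2).$$
The objective in (2.1) is no larger at $f_0+h$ than at $f_0$. With $\Omega=P_m[1_AH(h)]+\lambda\|h\|^2$, it follows that
$$c\,\Omega\le CP_m\big[H(u)+1_{A^c}(1+G^2)+1_AG^2|h|\big]-2\lambda\langle f_\lambda,h\rangle+\mathcal L, \tag{3.14}$$
where $\mathcal L=P_m[1_A(\xi-wG)h]-2\lambda\langle G,h\rangle$. Since $P_m[1_A\xi K_x]=MG^\circ$, Lemma 3 gives
$$\begin{aligned}\mathcal L&=\langle(T_A-\hat T_A)G^\circ,h\rangle+P_m[1_AwG'h]+2\lambda\langle G',h\rangle\\&=\frac1m\sum_j\alpha_j(1_Ah)(X_j)+P_m[1_AwG'h]+\lambda\langle b+2G',h\rangle.\end{aligned}$$

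For any $a\in\mathbb R^m$ and $0<\delta\le1$,
$$\frac1m\sum_j|a_j|\,|(1_Ah)(X_j)|\le\delta\Omega+C_\delta\Gamma(a). \tag{3.15}$$
Indeed, if $|a_j|\le\delta$, then $|a_jh(X_j)|\le\delta H(h(X_j))+a_j^2/(4\delta)$. If $|a_j|>\delta$, then
$$|a_jh(X_j)|\le\kappa|a_j|\|h\|\le\delta\lambda\|h\|^2+\frac{\kappa^2|a_j|^r}{4\delta^{r-1}\lambda}.$$
Apply (3.15) with a small fixed $\delta$ to $\alpha$, $1_AG^2$ and $1_AG'$, and apply Young's inequality to the inner products. Then (3.14) becomes
$$\Omega\le C\Big(P_m[H(u)+1_{A^c}(1+G^2)]+\Gamma(\alpha)+\Gamma(1_AG^2)+\Gamma(1_AG')+\lambda\big(\|f_\lambda\|^2+\|b\|^2+\|G'\|^2\big)\Big).$$
By Lemmas 1–3 and $R_\lambda\le C_\beta\varepsilon$, we get $\mathbb E\Omega\le C\varepsilon$. Since $P_m\min\{h^2,1\}\le\Omega+P_m1_{A^c}$, Lemma 4 finishes the proof. □

**Theorem 2.** *Assume $|f_\varphi|\le B$ and the conditions of Definitions 2–4, with $0<s\le2$, $0<\beta\le1$ and $q\ge0$. Consider a stationary ueMC sample with $n=m/\tau\ge3$, and take $\lambda$ as in (3.3). Then*
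$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{z,\lambda})-\mathcal R(f_c)\le\begin{cases}C\,n^{-\theta_1},&q(s-1)<2,\\ C(\ln n/n)^{\theta_2},&q(s-1)\ge2,\end{cases}$$
*where $\theta_1,\theta_2$ are given by (1.1) and $C$ does not depend on $m$ or on the chain. With probability at least $1-\delta$, the excess error obeys the same bound with $C/\delta$ in place of $C$.*

*Proof.* In both cases the claimed bound is $Ct^{1+q}$. Since $\Delta\le1$, we may assume $n\ge n_0$. By Theorem 1 and $\varepsilon/t=t^{1+q}$, it remains to bound the expectation of the last integral in (3.2).

Let $F=\{e>C_1t\}$. Lemma 1(b) and (3.4) give
$$C_1^2t^2\mu(F)\le\int_Fe^2d\mu\le Ct^2(t^q)^{1-s/2}\mu(F)^{s/2}.$$
For a large constant $C_1$ this forces $\mu(F)\le t^q$, and hence $\int_Fe^2d\mu\le Ct^{2+q}$. By Lemma 2, the contribution of $F$ is at most
$$3\int_F\mathbb E|G|\,d\mu\le C\int_Fe\,d\mu\le\frac Ct\int_Fe^2d\mu\le Ct^{1+q}.$$
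Outside $F$, use Markov's inequality and Lemma 2 with $p=q+2$. The contribution is at most
$$Ct^{q+2}\int_{|f_\varphi|>t}|f_\varphi|^{-q-1}d\mu\le Ct^{q+2}\sum_{k\ge0}(2^kt)^{-q-1}(2^{k+1}t)^q\le Ct^{1+q}.$$
The probability bound follows from Markov's inequality. □

If the chain starts from a law with bounded density with respect to $\varphi$, the same result holds with $C$ multiplied by the bound on that density.

## 4. Lower bounds and comparison of rates

In this section $0<s<2$. We construct one kernel, identify the minimax rate, and then show that the second exponent in Theorem 2 is a true limitation of (2.1).

### 4.1. A kernel and the minimax rate

Let $\mathcal X=(\{1,2,\dots\}\cup\{\infty\})\times[-1,1]^2$, where the first factor is the one-point compactification. Put $a_i=i^{1/2-1/s}$, $a_\infty=0$ and
$$K\big((i,v),(i',v')\big)=a_i^21_{\{i=i'\}}+v\cdot v'. \tag{4.1}$$
This kernel is continuous and $\kappa^2=3$. The elements of $\mathcal H_K$ are
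$$f(i,v)=u_i+b_1v_1+b_2v_2,\qquad u_\infty=0,\qquad\|f\|^2=\sum_{i<\infty}u_i^2/a_i^2+b_1^2+b_2^2.$$

The kernel has complexity index $s$. Indeed, for $f$ in the unit ball, round each $u_i$ toward zero to a multiple $k_i\delta$ of $\delta$. Then $\sum_ik_i^2(i\delta^s)^{2/s-1}\le\delta^{-s}$. Let $g(x)=\ln\sum_{k\in\mathbb Z}\exp(-k^2x^{2/s-1})$, which is decreasing and integrable on $(0,\infty)$. The logarithm of the number of possible sequences $(k_i)$ is at most
$$\delta^{-s}+\sum_ig(i\delta^s)\le\delta^{-s}\Big(1+\int_0^\infty g\Big).$$
Covering the two linear coefficients adds only $O(\ln(1+1/\delta))$.

Let $\mathcal P$ be the class of distributions that satisfy our assumptions for this kernel with $B=1$ and $C_\beta=C_q=2$. Since always $R_{\lambda'}\le\ln2$, Definition 3 needs checking only for $\lambda'\le1$.

The next result is our benchmark. Its proof adapts the sieve and hypercube arguments of Audibert and Tsybakov [13, Section 4].

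**Proposition 3.** *Under the assumptions of Theorem 2 with $s<2$, some classifier has expected excess error at most $Cn^{-\theta_1}$. Conversely, let $m\ge3\tau$. For every classifier there are $\varphi\in\mathcal P$ and a stationary ueMC with mixing time at most $\tau$ for which the expected excess error is at least $c(m/\tau)^{-\theta_1}$.*

*Proof.* Here take $\lambda=n^{-\vartheta}$ for all values of $q$ and $s$, and let $\varepsilon=\lambda^\beta=t^{2+q}$. Then $t^{1+q}=n^{-\theta_1}$ and $n\varepsilon=(t^q/\lambda)^{s/2}\ge1$.

*Upper bound.* Minimize the empirical misclassification error over a uniform $t$-net of the ball of radius $(C_\beta\varepsilon/\lambda)^{1/2}$. The net has at most $e^{Cn\varepsilon}$ elements. One of them is within $t$ of $f_\lambda$, and it has excess error at most $Ct^{1+q}$ by Proposition 2, applied with $h=0$ and $3t$ in place of $t$.

For $y\ge1$ put $\Delta_y(f)=\max\{\Delta(f),yt^{1+q}\}$. The excess 0–1 loss of $f$ has second moment
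$$\mu\{\operatorname{sgn}f\ne f_c\}\le C_qt^q+C\Delta(f)/t\le C\Delta_y(f)/t.$$
By (2.3), its empirical mean is within $\Delta_y(f)/4$ of $\Delta(f)$ for all $f$ in the net, except with probability $2e^{(C-cy)n\varepsilon}$. For large $y$, this event forces the minimizer to have excess error at most $2yt^{1+q}$. Integrating over $y$ gives the bound.

*Lower bound.* Let $t'=4^{-1/s}t$, $\nu=(t')^q/2$ and $N=\lceil n\varepsilon\rceil$. Give each point $(i,0)$, $N<i\le2N$, mass $\nu/N$ and log-odds $\pm t'$. Give $(1,0)$ the remaining mass and log-odds 1. The noise condition holds.

Fitting only the point $(1,0)$ costs squared norm 1 and leaves excess logistic risk at most $\varepsilon$. Fitting all points costs squared norm at most $1+(t')^2(2N)^{2/s}\le1+\varepsilon/\lambda$. Hence, for $\lambda'\le1$,
$$R_{\lambda'}\le\lambda'+\lambda^\beta\min\{1,\lambda'/\lambda\}\le2(\lambda')^\beta.$$
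So all $2^N$ distributions belong to $\mathcal P$.

Let the chain make a fresh draw from $\varphi$ with probability $\min\{1,2/\tau\}$ at each step, and stay in place otherwise. Its mixing time is at most $\tau$, and it uses at most $3n$ draws on average. The relative entropy between sample laws that differ in one sign is thus at most $3n(\nu/N)(t')^2/2\le1/2$. By Pinsker's inequality, under uniformly random signs each of the $N$ points is misclassified with probability at least $1/4$. The average excess error is at least $\frac14\nu\tanh(t'/2)\ge ct^{1+q}$. □

### 4.2. A lower bound for logistic regression

**Theorem 3.** *Let $1<s<2$, $0<\beta\le1$ and $q>0$. For the kernel (4.1), independent samples and all sufficiently large $m$,*
$$\inf_{\lambda>0}\ \sup_{\varphi\in\mathcal P}\ \mathbb E\,\Delta(f_{z,\lambda})\ge c\,m^{-\theta_2}.$$

*Proof.* Put
$$\lambda_*=m^{-2/(\beta+s)},\qquad d_*=\lambda_*^{\beta/2}=\lambda_*^{-s/2}/m.$$
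For a small constant $c_0$ chosen below, define $\delta,t,\nu$ by
$$\nu=t^q,\qquad\delta=\sqrt\nu\,t=c_0d_*.$$
Then $\nu t\asymp m^{-\theta_2}$ and $\lambda_*\le d_*^2=o(\nu)$. Since $s>\beta$, also $m^{-1/2}=o(\delta)$.

For an atom $x_i$ of $\mu$, let
$$D_i(y)=\frac1m\sum_{j:X_j=x_i}(\sigma(y)-Y_j).$$
This function is nondecreasing. At a fixed $y$ it has mean $\mu\{x_i\}(\sigma(y)-\eta(x_i))$ and variance at most $\mu\{x_i\}/m$. Below, $b_1,b_2,u_i$ are the coefficients of $f_{z,\lambda}$. "With high probability" means with probability tending to one, uniformly in $\lambda$. We distinguish three ranges of $\lambda$, using a small constant $d_0$ fixed in Case 2.

*Case 1: $\lambda\ge\lambda_*$.* Let $a^2=\lambda_*/\nu=o(1)$. Give $x_1=(\infty,(1,0))$ and $x_2=(\infty,(1,a))$ mass $\nu$ each, with log-odds $-2t$ and $t$. Give $(1,(0,0))$ the remaining mass and log-odds 1.

The candidates with $u_1=1$ and $(b_1,b_2)=(0,0)$ or $(-2t,3t/a)$ show that
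$$R_{\lambda'}\le\lambda'+13c_0^2\lambda_*^\beta\min\{1,\lambda'/\lambda_*\}.$$
So the distribution is in $\mathcal P$ if $13c_0^2\le1$.

By Chebyshev's inequality, with high probability $D_2(0)\ge-0.3\nu t$ and $D_1(-t/2)\ge0.35\nu t$. The first-order conditions are
$$D_1(b_1)+D_2(b_1+ab_2)+2\lambda b_1=0,\qquad aD_2(b_1+ab_2)+2\lambda b_2=0.$$
Suppose both points are classified correctly, that is, $b_1<0\le b_1+ab_2$. The second equation gives
$$-2\lambda b_1\le2\lambda ab_2\le0.3a^2\nu t=0.3\lambda_*t,$$
so $b_1\ge-t/2$. The left side of the first equation is then at least $(0.05-0.3a^2)\nu t>0$, a contradiction. Hence $\Delta(f_{z,\lambda})\ge c\nu t$ with high probability.

*Case 2: $\lambda<\lambda_*$ and $\lambda^{-s/2}\le d_0m$.* Let $N=\lceil\lambda^{-s/2}\rceil$ and use the following distribution.

| Point | Mass | Log-odds |
|---|---|---|
| $x_0=(\infty,(1,0))$ | $1/2-\nu$ | $1$ |
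| $x_*=(\infty,(t,-1))$ | $\nu$ | $t$ |
| $x_i=(i,(1,\sqrt\nu))$, $N<i\le2N$ | $1/(2N)$ | $1$ |

Here $f_\varphi(i,v)=v_1$ has norm 1, and the distribution is in $\mathcal P$. The minimum in (2.1) is at most $\ln2$. An observation $(x_0,0)$ has loss at least $b_1$, and its frequency tends to $(1-\sigma(1))/2>1/8$. Therefore, with high probability,
$$b_1\le6. \tag{4.2}$$

Put $k=m/N\ge1/(2d_0)$ and $\gamma_i=2\lambda m/a_i^2$. For $N<i\le 2N$ we have $\gamma_i\asymp k$, with constants depending only on $s$. Let $U_i(y)$ be the root of $mD_i(y+U)+\gamma_iU=0$, and set
$$\Psi(y)=\sum_{i=N+1}^{2N}D_i(y+U_i(y))=-\frac1m\sum_{i=N+1}^{2N}\gamma_iU_i(y).$$
The derivative of $y+U_i(y)$ lies in $[0,1]$, so $0\le\Psi'\le1/4$. We claim that, with high probability,
$$\Psi(1)\le-c_2d_*, \tag{4.3}$$
where $c_2>0$ depends only on $s$.

To prove the claim, let $m_i$ count the observations at $x_i$, and put $U=U_i(1)$ and $S=\sum_{j:X_j=x_i}(Y_j-\sigma(1))$. Then
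$$m_i(\sigma(1+U)-\sigma(1))+\gamma_iU=S,\qquad \frac{|S|}{m_i+\gamma_i}\le|U|\le\frac{|S|}{\gamma_i}.$$
As $\sigma''(1)<0$, Taylor's formula gives
$$(m_i\sigma'(1)+\gamma_i)U\ge S+m_i\big(\tfrac12|\sigma''(1)|U^2-|U|^3\big).$$
Given $m_i$, the variable $S$ has mean zero, variance $m_i\sigma'(1)$ and third absolute moment at most $Cm_i^{3/2}$. Hence
$$\mathbb E(U\mid m_i)\ge\frac{c\,m_i^2}{(m_i+\gamma_i)^3}-\frac{Cm_i^{3/2}}{\gamma_i^3}.$$
The count $m_i$ is binomial with mean $k/2$. So $\mathbb EU\ge c/k-Ck^{-3/2}\ge c/(2k)$, once $d_0$ is fixed small enough. It follows that $\mathbb E\Psi(1)\le-cN/m\le-cd_*$.

Adding or removing one observation at $x_i$ moves $U_i(1)$ by at most $1/\gamma_i$. Replacing one observation therefore changes $\Psi(1)$ by at most $2/m$. The Efron–Stein inequality gives $\operatorname{Var}\Psi(1)\le2/m=o(d_*^2)$, which proves (4.3).

With $y=b_1+\sqrt\nu\,b_2$, the first-order conditions are $u_i=U_i(y)$ and
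$$D_0(b_1)+\Psi(y)+tD_*(tb_1-b_2)+2\lambda b_1=0, \tag{4.4}$$
$$\sqrt\nu\,\Psi(y)-D_*(tb_1-b_2)+2\lambda b_2=0. \tag{4.5}$$
With high probability $D_*(0)\ge-\nu t$. Since $20\sigma'(1)>3.9$, with high probability also $D_0(1+40\delta)>3\delta$.

On these events, suppose that $x_*$ is classified correctly. Then $b_2\le tb_1\le6t$. By (4.5) and $\lambda=o(\nu)$,
$$\Psi(y)\ge-\frac{\nu t+12\lambda t}{\sqrt\nu}\ge-2\delta.$$
If $b_1\ge0$, (4.4) gives $D_0(b_1)\le2\delta+\delta^2\le3\delta$. In either case $b_1\le1+40\delta$, so $y\le1+46\delta$. Thus
$$-2\delta\le\Psi(y)\le\Psi(1)+12\delta\le-c_2d_*+12\delta.$$
This is impossible if we fix $c_0<c_2/14$. So $x_*$ is misclassified with high probability, at a cost of at least $c\nu t$.

*Case 3: $\lambda^{-s/2}>d_0m$.* Use the distribution of Case 2 with $\nu$ replaced by 0 and $N=\lceil c_1m\rceil$. For a small constant $c_1$,
$$\gamma_i\le2d_0^{-2/s}(4c_1)^{2/s-1}<1/12,$$
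and (4.2) still holds with high probability.

If $x_i$ is observed exactly once, with label 0, then $\sigma(b_1+u_i)=-\gamma_iu_i$. Under (4.2), correct classification of $x_i$ would give $1/2\le-\gamma_iu_i\le\gamma_ib_1<1/2$, which is impossible. Each $x_i$ is observed in this way with probability bounded away from zero. Hence $\mathbb E\Delta(f_{z,\lambda})\ge c$. □

### 4.3. Explanation of learning performance

We have $\theta_1\le\theta_2$ exactly when $q(s-1)\le2$. Theorem 2, Proposition 3 and Theorem 3 therefore identify the best worst-case exponent of (2.1) over deterministic choices of $\lambda$ as $\min\{\theta_1,\theta_2\}$. Letting $s\uparrow2$ in (4.1) shows that the exponent of Theorem 2 is also sharp when no capacity condition is imposed.

**Table 1.** Classification exponents (larger is faster).

| $(\beta,s,q)$ | Stated in [3] | Comparison route $\theta_0$ | Theorem 2 | Minimax $\theta_1$ |
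|---|---|---|---|---|
| $(1,1,0)$ | $1/2$ | $1/3$ | $\mathbf{1/3}$ | $1/3$ |
| $(1,1,2)$ | $1/2$ | $1/2$ | $\mathbf{3/5}$ | $3/5$ |
| $(1/2,1,2)$ | $1/3$ | $3/8$ | $\mathbf{3/7}$ | $3/7$ |
| $(1,3/2,10)$ | $2/5$ | $11/21$ | $\mathbf{11/15}$ | $22/27$ |

In the first row, the exponent stated in [3] exceeds the minimax exponent, so it cannot be a uniform rate under those assumptions. The faulty step is the inequality $\Delta(f)\le\mathcal E(f)-\mathcal E(f_\varphi)$. For $f_\varphi\equiv u$ and $f\equiv-u$ with $u>0$ small, its two sides have orders $u$ and $u^2$. With the valid comparison inequality, the exponent of [3] is multiplied by $(1+q)/(2+q)$ and falls strictly below $\theta_0$.

The gain over $\theta_0$ comes from Lemma 1(b). The linear noise term has total variance at most $Cd$, but at most $Cd\,t^{qs/2}$ of it falls on a set of mass $t^q$, such as the region near the decision boundary. One can therefore regularize less than the convex risk would suggest. Balancing $\lambda^\beta$ with $d\,t^{qs/2}$ gives $\theta_1$.

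The second exponent comes from the tendency of logistic likelihood estimates to overstate the log-odds, which is well known in parametric models [21, 22]. In Case 2 of Theorem 3, this bias has order $d$ at points that are easy to classify, and a shared feature carries it to a point near the boundary. Balancing $\lambda^\beta$ with $d^2$ gives $\theta_2$.

## 5. Conclusions

For bounded log-odds and stationary ueMC samples, we have determined the worst-case classification exponent of kernel logistic regression in terms of the approximation, complexity and noise exponents. For $0<s<2$, the method attains the minimax rate $(\tau/m)^{\theta_1}$ when $q(s-1)<2$, and attains it up to a logarithm when $q(s-1)=2$. When $q(s-1)>2$, its best exponent is the smaller value $\theta_2$.

Our choice of $\lambda$ depends on $\beta,s,q$ and $\tau$, and Theorem 3 concerns deterministic choices of $\lambda$. We have not settled whether the logarithm in Theorem 2 is necessary, or whether data-dependent tuning can improve on $\theta_2$.
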